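# The Cost of Black-Box Nuisance Fitting in Private Policy Learning: The VC Dimension or Its Square Root, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a treatment policy from observational data requires fitted outcome and propensity models, and one training record can change these fits arbitrarily. We study how much data differential privacy (DP) requires when the nuisance learner is accurate but has no stability guarantee. We assume binary treatment, bounded outcomes and overlap. Suppose that $m$ records give the learner, with probability 0.99, known $L_2$ error levels whose product is $\alpha$. For every privately PAC-learnable policy class of VC dimension $d$, finite or infinite, we attain expected regret $O(\alpha)$ using $\widetilde O(md/\varepsilon)$ records under pure DP and $\widetilde O(m\sqrt d/\varepsilon)$ records under approximate DP, plus explicit terms that do not involve $m$. For small error levels, $m\ge12$ and $\delta\le\varepsilon/\sqrt d$, both multiples of $m$ are optimal up to logarithms for every such class, in the worst case over learners. The square-root bound uses an exponential mechanism perturbed by sparse Poisson noise, placed where independent nuisance fits disagree.

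## 1 Introduction

Doubly robust (DR) scores let an analyst learn treatment rules from confounded data with flexible regression methods (Dudík et al., 2011; Chernozhukov et al., 2018; Athey & Wager, 2021). Without privacy, the accounting is simple. If $m$ records make the product of the two nuisance errors at most $\alpha$, then $m+O(d/\alpha^2)$ records give regret $O(\alpha)$ over a class of VC dimension $d$. Nothing else about the nuisance learner matters.

Privacy disrupts this accounting. The paper *Global Sensitivity in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores*, cited below as [GS], shows that an accurate learner can make the DR utility highly sensitive to one training record. It restores pure DP for a finite public library by requiring a deterministic bound on the learner's prediction stability. Learners without such a bound, and infinite policy classes, are left open.

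A general remedy is to fit the learner on disjoint blocks and aggregate privately. The cost is then the number of blocks, which multiplies $m$. Voting over a library of $M$ policies takes about $\log M/\varepsilon$ blocks, and general private selection retains this logarithm under approximate DP (Bafna & Ullman, 2017; Steinke & Ullman, 2017). Privatizing predictions at each of $d/\alpha^2$ scoring points takes about $\sqrt d/(\alpha\varepsilon)$ blocks, which diverges as the target regret shrinks. We therefore ask:

> *For a given policy class, by what factor does privacy multiply the data needed for nuisance fitting?*

In the worst case over learners, and up to logarithms, the factor is $d/\varepsilon$ under pure DP and $\sqrt d/\varepsilon$ under approximate DP. Our contributions, for binary treatment with bounded outcomes and overlap, are the following.

- **A reduction that needs no stability.** Any private PAC learner for the class can be combined with any nuisance learner whose error levels are known. Privacy holds even if those levels are wrong. Apart from logarithms, the PAC learner's sample size enters additively.

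- **A mechanism with data-dependent noise locations.** About $d$ random Poisson jumps hide a weighted Euclidean shift of the utility. They also tolerate changes in the weights, so the weights may be computed from protected data. This gives the factor $\sqrt d$ from $L_2$ accuracy alone.

- **Lower bounds for every class.** For small error levels and $m\ge12$, there is a learner for which every mechanism with regret $O(\alpha)$ needs $\Omega(md/\varepsilon)$ records under pure DP. It needs $\Omega(m\sqrt d/\varepsilon)$ records when $\delta\le\varepsilon/\sqrt d$.

## 2 Related Work

**Private causal learning.** Niu et al. (2022) train the nuisance models privately. Lebeda et al. (2025) permit arbitrary learners for a scalar treatment effect. They average over folds and calibrate to a sensitivity inversely proportional to the number of folds. The closest work is [GS], whose guarantee can be better than ours when a strong stability bound is available.

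**Black-box privatization.** Fitting on disjoint blocks is the sample-and-aggregate method of Nissim et al. (2007). Papernot et al. (2017), Bassily et al. (2018) and Nandi & Bassily (2020) use it to answer prediction queries. Linder et al. (2025), Steinke & Steinke (2026) and Afzali et al. (2026) reduce its data overhead when the black box is accurate on many overlapping subsets at once. We assume only constant-confidence accuracy, and Theorem 2 shows that a multiplicative overhead is then unavoidable.

**Private classification.** Private PAC learnability is characterized by representation dimension under pure DP (Beimel et al., 2019) and by Littlestone dimension under approximate DP (Alon et al., 2019; Bun et al., 2020). Our release step adapts the relabeling technique of Beimel et al. (2015) and Alon et al. (2020). Scoring the labelings on a separate, larger sample follows Li et al. (2025). Our pure-DP upper bound combines these ideas with voting.

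**Adaptive noise.** Gaussian perturbation gives Gaussian-width error in a public geometry (Talwar et al., 2014). Brown et al. (2021) adapt noise to a covariance that is never released. Our geometry is also private, and its dimension is unrestricted. We use the smoothing idea of Nissim et al. (2007), a version of the FriendlyCore filter (Tsfadia et al., 2022), and a test in the style of Dwork & Lei (2009). The new ingredients are Lemma 1 and its use with the second-order structure of DR scores.

**Lower bounds.** The hidden-sign construction follows Robins et al. (2009) and its structure-agnostic versions (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). We combine it with packing (Hardt & Talwar, 2010) and fingerprinting (Tardos, 2008; Bun et al., 2014), the latter in the score form of Cai et al. (2023).

## 3 Problem Setup

**Policies and regret.** Records $Z=(X,A,Y)$ are i.i.d. from $P$, with $A\in\{0,1\}$ and $Y\in[0,1]$. Write $X=(W,O)$, where policies use $W$ and $O$ holds any further confounders. The true nuisance is $\eta^\star=(\mu_0^\star,\mu_1^\star,e^\star)$, where

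$$\mu_a^\star(x)=\mathbb E[Y\mid A=a,X=x],\qquad e^\star(x)=\mathbb P(A=1\mid X=x)\in[\zeta,1-\zeta]$$

for a fixed $\zeta\in(0,1/4]$. Under consistency and unconfoundedness, a policy $\pi:\mathcal W\to\{0,1\}$ has value $V(\pi)=\mathbb E\mu^\star_{\pi(W)}(X)$.

The class $\Pi$ has VC dimension $d\ge1$, and $\operatorname{Reg}(\pi)=\sup_{\Pi}V-V(\pi)$. We assume the usual measurability conditions. We write $Pf=\mathbb E_Pf$ and $\|f\|_2=(Pf^2)^{1/2}$.

**The two learners.** A *nuisance learner* $\mathcal L$ is any possibly randomized map from $m$ records to a triple $\widehat\eta$. Its outcome predictions are clipped to $[0,1]$ and its propensities to $[\zeta,1-\zeta]$. Fix public levels $r_\mu,r_e\in(0,1]$ and put

$$\alpha=r_\mu r_e,\qquad r=\min\{r_\mu,r_e\}.$$

Let $\mathcal P(\mathcal L)$ be the set of distributions as above for which, with probability at least $0.99$,

$$\max_a\|\widehat\mu_a-\mu_a^\star\|_2\le r_\mu,\qquad \|\widehat e-e^\star\|_2\le r_e. \tag{1}$$

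A mechanism is $(\varepsilon,\delta)$-DP if $\mathbb P\{\mathcal M(D)\in E\}\le e^\varepsilon\mathbb P\{\mathcal M(D')\in E\}+\delta$ for all events $E$ and all $D,D'$ differing in one record. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le1/2$.

**Assumption 1.** *There is a $(1,\delta)$-DP algorithm $\mathcal B$ that takes $u\ge1$ labeled points and has expected classification error at most $\alpha$ whenever the points are i.i.d. and labeled by a member of $\Pi$.*

For a library of $M$ policies, the exponential mechanism gives $u=O(\log(eM)/\alpha)$ with $\delta=0$ (McSherry & Talwar, 2007; Kasiviswanathan et al., 2011).

**The doubly robust score.** Let $\tau=\mu_1^\star-\mu_0^\star$. Then $\bar V(\pi)=P(\pi\tau)$ differs from $V(\pi)$ by a constant. The score

$$\Gamma(Z;\eta)=\mu_1-\mu_0+\frac{A(Y-\mu_1)}{e}-\frac{(1-A)(Y-\mu_0)}{1-e}$$

satisfies $|\Gamma|\le2/\zeta$ and $\mathbb E[\Gamma\mid X]=\tau(X)+b(X;\eta)$, where

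$$b(\cdot;\eta)=(\mu_1-\mu_1^\star)\frac{e-e^\star}{e}+(\mu_0-\mu_0^\star)\frac{e-e^\star}{1-e}. \tag{2}$$

**Notation.** Constants $C,c$ depend only on $\zeta$ unless stated otherwise. The symbol $\widetilde O$ hides such constants and polylogarithmic factors in $d$, $u$, $1/\alpha$ and, when $\delta>0$, $1/\delta$. For probability laws, $Q\preceq Q'$ means that $Q(E)\le C\{Q'(E)+\delta\}$ for all $E$. This relation is preserved by post-processing and is transitive up to a change of constant.

## 4 The Sample Cost of Nuisance Fitting

### 4.1 Upper and Lower Bounds

**Theorem 1** (Upper bounds). *Under Assumption 1, there is a mechanism that uses $\mathcal L$ as a black box, is $(\varepsilon,\delta)$-DP for every $\mathcal L$, and satisfies $\mathbb E\operatorname{Reg}(\widehat\pi)\le C_\zeta\alpha$ for every $P\in\mathcal P(\mathcal L)$. Its sample size is*

$$N=\widetilde O\left(\frac d{\alpha^2}+\frac{u+d/\alpha}{\varepsilon}+\frac{md}{\varepsilon}\right)\quad\text{if }\delta=0,$$

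$$N=\widetilde O\left(\frac d{\alpha^2}+\frac{u+d^2/r^2}{\varepsilon}+\frac{m\sqrt d}{\varepsilon}\right)\quad\text{if }\delta>0.$$

*If $\mathcal B$ always returns a member of $\Pi$, so does the mechanism.*

The mechanism is built in Sections 4.2–4.4 and analyzed in Appendix C. For a finite library, $d\le\log_2M$, so the approximate-DP multiple of $m$ is $\widetilde O(\sqrt{\log M}/\varepsilon)$.

**Theorem 2** (Lower bounds). *For every $K\ge1$ there is $c_K>0$ with the following property. Let $\Pi$ have VC dimension $d$, let $m\ge12$, and let $r_\mu,r_e\le c_K$. There are a countable space for $O$ and a deterministic learner $\mathcal L$ such that every $(\varepsilon,\delta)$-DP mechanism with $\mathbb E\operatorname{Reg}(\widehat\pi)\le K\alpha$ on $\mathcal P(\mathcal L)$ satisfies*

$$N\ge c_K\frac{md}{\varepsilon}\quad\text{if }\delta=0,\qquad\qquad N\ge c_K\frac{m\sqrt d}{\varepsilon}\quad\text{if }\delta\le\frac{\varepsilon}{\sqrt d}.$$

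*The mechanism may depend arbitrarily on $\mathcal L$ and may output any binary function of $W$.*

The proof is in Appendix D. Taking $K=C_\zeta$ gives the following consequence.

**Corollary 1.** *Assume the hypotheses of both theorems, and let $m$ be large enough that the last term in the relevant bound of Theorem 1 is the largest. The worst-case sample complexity, over confounder spaces and learners, of expected regret $C_\zeta\alpha$ is $\widetilde\Theta(md/\varepsilon)$ for $\delta=0$. It is $\widetilde\Theta(m\sqrt d/\varepsilon)$ for $0<\delta\le\varepsilon/\sqrt d$.*

**Remark 1.** Private PAC learnability is also necessary. Map a labeled point $(W,f(W))$, with $f\in\Pi$, to a record in which $A$ is a fair coin and $Y=\mathbf 1\{A=f(W)\}$. Regret then equals classification error. A consistent classifier gives (1) once $m\ge Cd\log(2/r_\mu)/r_\mu^2$. A private policy learner for this nuisance learner is therefore a private PAC learner for $\Pi$.

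### 4.2 A Poisson-Perturbed Exponential Mechanism

Accurate fits may disagree sharply on a rare region, as in the separation example of [GS]. Noise should concentrate on that region, but the region depends on protected data. We need noise that hides a change in the utility together with a change in its own shape.

Let $H\subseteq\{0,1\}^n$ be nonempty, $F:H\to\mathbb R$, and $w\in[0,\infty)^n$. Independently for each $i$, let $J_i$ be the sum of a $\operatorname{Poisson}(w_i)$ number of independent $\operatorname{Unif}[-1,1]$ variables. Given $J$, draw $h\in H$ with probability proportional to

$$\exp\{F(h)+\langle J,h\rangle\}.$$

Write $Q_{F,w}$ for the marginal law of $h$.

**Lemma 1** (Poisson smoothing). *Let $\Lambda\ge1$, $L\ge2$, $\kappa=\lceil\log_2(8\Lambda)\rceil$ and $\sigma=1/\{8L(\kappa+1)^3\}$. Suppose $w,w'$ are positive and*

$$\sum_iw_i\le\Lambda,\qquad \max_i|\log(w_i'/w_i)|\le\frac1{8L\sqrt\Lambda}.$$

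*Suppose also that some $g\in\mathbb R^n$ satisfies*

$$\sum_i g_i^2/w_i\le\sigma^2,\qquad \max_{h\in H}|F'(h)-F(h)-\langle g,h\rangle|\le\sigma.$$

*Then $Q_{F,w}(E)\le e^4\{Q_{F',w'}(E)+e^{-L}\}$ for every $E\subseteq H$.*

The proof is in Appendix A. The permitted shift can have size $\sigma\sqrt\Lambda$, while the noise costs only $O(\Lambda)$ in utility. This ratio is the source of the square root.

The lemma does not follow by comparing $J$ with $J+g$, whose laws can be nearly singular. Instead, we use that a selection probability is analytic in each coordinate of $J$. Its derivative is therefore almost exactly a signed average of finite differences, so a small drift can be traded for a small change in the jump distribution.

### 4.3 Releasing a Policy from an Arbitrary Class

The mechanism uses three disjoint blocks: training records, $n$ *anchors* $X_1,\dots,X_n$ whose treatments and outcomes are ignored, and $n_s$ scoring records. Put

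$$\Lambda=d\log(n+1),\qquad h_\pi=(\pi(W_i))_{i\le n},\qquad H=\{h_\pi:\pi\in\Pi\}.$$

Sauer's lemma gives $|H|\le e^\Lambda$. For a utility $v:\Pi\to\mathbb R$ taking finitely many values, the rule $\operatorname{Rel}(v,w)$ has three steps.

1. Set $F(h)=\max\{v(\pi):h_\pi=h\}$ and draw $\widehat h\sim Q_{F,w}$.
2. Sample $u$ of the pairs $(W_i,\widehat h_i)$ uniformly with replacement.
3. Release only the output $\widehat\pi$ of $\mathcal B$ on this sample.

Let $\pi^\circ$ attain the maximum defining $F(\widehat h)$. Let $\operatorname{Rel}_{-i}$ denote the same rule with anchor $i$ and its weight deleted.

**Lemma 2.** *Suppose $n\ge2u+\Lambda/\alpha$ and $\sum_iw_i\le\Lambda$.*

*(a) If $w_i\le1$, then $\operatorname{Rel}(v,w)\preceq\operatorname{Rel}_{-i}(v,w)\preceq\operatorname{Rel}(v,w)$.*

*(b) If $\sup_\Pi|v-v'|\le\gamma$, the laws of $\operatorname{Rel}(v,w)$ and $\operatorname{Rel}(v',w)$ differ by a factor of at most $e^{2\gamma}$.*

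*(c) Given the data, $\mathbb E[\max v-v(\pi^\circ)]\le2\Lambda$.*

*(d) For i.i.d. anchors, $\mathbb EV(\widehat\pi)\ge\mathbb EV(\pi^\circ)-C\alpha$, even when $v$ and $w$ depend on the anchors.*

The proof is in Appendix B.

### 4.4 The Two Utilities

We fix a sufficiently large constant $C_0$, and then a sufficiently large $C_1$. Let $\varphi(x)=\min\{1,(2-x)_+\}$. For a fit $\eta_j$, let $v_j(\pi)$ be the scoring-block average of $\pi(W)\Gamma(Z;\eta_j)$.

In each case below, $n$ is the least positive integer satisfying the stated inequality. It exists because the right side is polylogarithmic in $n$. We take

$$n_s=\lceil C_1^2(\Lambda/\alpha^2+n/\varepsilon)\rceil.$$

**Pure DP.** Let $k=\lceil C_1\Lambda\rceil$ and $n\ge2u+\Lambda/\alpha$. Fit $\eta_1,\dots,\eta_k$ on disjoint sets of $m$ training records. Run $\operatorname{Rel}(v,0)$ with

$$v(\pi)=\sum_{j=1}^k\varphi\left(\frac{\max v_j-v_j(\pi)}{3C_0\alpha}\right). \tag{3}$$

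**Approximate DP.** Let

$$L=\log(e^2/\delta),\qquad k=\lceil C_1\sqrt\Lambda\,L\log^3(n+1)\rceil,\qquad n\ge2u+\Lambda k^2/r^2. \tag{4}$$

Measure pointwise disagreement by

$$|\eta-\eta'|(x)=\max\left\{\frac{|\mu_0-\mu_0'|(x)}{r_\mu},\frac{|\mu_1-\mu_1'|(x)}{r_\mu},\frac{|e-e'|(x)}{r_e}\right\}\le\frac1r.$$

Every call to $\mathcal L$ below uses its own $m$ training records and its own random seed.

1. *Median fits.* Let $k_1$ be the least odd integer at least $C_1\log(n+1)$. For $j\le k$, let $\eta_j$ be the pointwise, coordinatewise median of $k_1$ fits. Put $U_j=(\Lambda/\alpha)v_j$.

2. *Noise locations.* Let $\ell=\lceil k\log(n+1)\rceil$ and fit $20\ell$ further pairs. Sort their disagreements at $X_i$ as $\Delta_{i,1}\ge\dots\ge\Delta_{i,20\ell}$. Set
$$s_i=\max\Big\{1,\max_{0\le j<\ell}e^{-j/k}\Delta_{i,2\ell-j}\Big\},\qquad w_i=\frac{\Lambda s_i^2}{\sum_l s_l^2}.$$

3. *Filtering.* On bounded functions of $\pi$, define the norm
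$$\|U\|_w=\min_{g\in\mathbb R^n}\max\Big\{\Big(\sum_i g_i^2/w_i\Big)^{1/2},\ \sup_\pi|U(\pi)-\langle g,h_\pi\rangle|\Big\}.$$
With $R=C_0\sqrt\Lambda$, set
$$a_j=\Big(\frac2k\sum_{l=1}^k\varphi\big(\|U_j-U_l\|_w/R\big)-1\Big)_+,\qquad a=\sum_ja_j,\qquad v=\frac1a\sum_ja_jU_j.$$
If $a=0$, set $v=0$.

4. *Release.* With probability $p=1/(1+e^{3k/4-a})$, run $\operatorname{Rel}(v,w)$. Otherwise run $\operatorname{Rel}(0,0)$.

**Subsampling.** In both cases, let $n_0$ be the total number of training and anchor records. They are drawn, in random order and without replacement, from a pool of $\lceil Cn_0/\varepsilon\rceil$ records. The scoring block is separate from this pool.

**Scope of the bounds.** The results concern sample size, and we make no claim of computational efficiency. The learner in Theorem 2 is constructed to be hard, so stable learners or learners with very small failure probability may cost less. We do not know whether the additive term $d^2/(r^2\varepsilon)$ is necessary. When $r_\mu=r_e$, it is absorbed by $d/\alpha^2$ once $\alpha\le\varepsilon/d$.

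## 5 Conclusion

For binary treatment with bounded outcomes and overlap, nuisance accuracy alone suffices for private policy learning over every privately PAC-learnable class. In the worst case over learners, privacy multiplies the nuisance sample size by $d/\varepsilon$ under pure DP and by $\sqrt d/\varepsilon$ under approximate DP with small $\delta$, up to logarithms. The optimal additive term under approximate DP and adaptation to unknown error levels remain open.

## Appendix

## A Proof of Lemma 1

Let $\nu$ be the uniform law on $[-1,1]$ and $B=(\kappa+1)^3$, so that $B\sigma=1/(8L)$. View the jumps as a Poisson process on $\{1,\dots,n\}\times[-1,1]$ with intensity $w_i\nu(dy)$. For a general finite intensity $I$, write $Q[F;I]$ for the resulting law of $h$.

**Step 1: truncation.** The coordinates with $|g_i|>\sigma w_i$ have total absolute value at most $\sum_i g_i^2/(\sigma w_i)\le\sigma$. Set them to zero. We then have

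$$|g_i|\le\sigma w_i,\qquad \|g\|_1\le\sigma\Lambda,\qquad \max_h|F'(h)-F(h)-\langle g,h\rangle|\le2\sigma. \tag{5}$$

**Step 2: replacing a derivative by jumps.** Let $\mathsf P_j$ be the Legendre polynomials and put

$$\chi(y)=\sum_{j=0}^{\kappa}(2j+1)\mathsf P_j'(0)\mathsf P_j(y).$$

By orthogonality, $\int T\chi\,d\nu=T'(0)$ for every polynomial $T$ of degree at most $\kappa$. In particular $\int\chi\,d\nu=0$. On $[-1,1]$ we have $|\mathsf P_j|\le1$, and Bernstein's inequality gives $|\mathsf P_j'(0)|\le j$. Hence $|\chi|\le B$ there.

Fix $h$, a coordinate $i$ and any utility on $H$. Let $f(y)$ be the probability of selecting $h$ after $y$ times the $i$th coordinate is added to that utility. For some $x\in[0,1]$,

$$\frac{f(y)}{f(0)}=\frac{e^{yh_i}}{1-x+xe^y}.$$

Take complex $y$ with $|y|\le2$ and rotate the denominator by the angle $-\operatorname{Im}(y)/2$. Its real part becomes

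$$\cos(\operatorname{Im}y/2)\,(1-x+xe^{\operatorname{Re}y})\ge e^{-2}\cos1.$$

Thus $f$ is analytic on this disc and $|f|\le102f(0)$. By Cauchy's estimates, its degree-$\kappa$ Taylor remainder on $[-1,1]$ is at most $102\cdot2^{-\kappa}f(0)$. Therefore

$$\Big|f'(0)-\int\{f(y)-f(0)\}\chi(y)\,\nu(dy)\Big|\le102\cdot2^{-\kappa}Bf(0). \tag{6}$$

**Step 3: interpolation.** For $t\in[0,1]$, let $I_t$ be the intensity $\{w_i-tg_i\chi(y)\}\nu(dy)$. It is positive by (5). Put

$$G(t)=Q[F+t\langle g,\cdot\rangle;I_t](h).$$

Consider the expectation of a bounded function of a finite Poisson process. Its derivative along a linear change of intensity is the expected effect of adding one point, integrated against that change (Last & Penrose, 2017, Chapter 19). This also follows by differentiating the Poisson series term by term. Hence

$$G'(t)=\sum_ig_i\,\mathbb E\Big[f_i'(0)-\int\{f_i(y)-f_i(0)\}\chi(y)\,\nu(dy)\Big],$$

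where $f_i$ is the function of Step 2 for coordinate $i$ and the current noisy utility. Since $\mathbb Ef_i(0)=G(t)$, (5) and (6) give

$$|G'(t)|\le102\cdot2^{-\kappa}B\sigma\Lambda\,G(t)\le G(t).$$

The last bound in (5) changes probabilities by a factor of at most $e^{4\sigma}\le e$. Consequently,

$$Q_{F,w}(E)\le e^2\,Q[F';I_1](E). \tag{7}$$

**Step 4: changing the intensity.** Let $I'$ be the intensity $w_i'\nu(dy)$, write $dI_1/dI'=1+\xi$, and put $\beta=1/(8L\sqrt\Lambda)$. Then

$$|\xi(i,y)|\le2\beta+\frac{2B|g_i|}{w_i}\le\frac1{2L},\qquad \int\xi^2\,dI'\le16(\beta^2\Lambda+B^2\sigma^2)=\frac1{2L^2}.$$

Under $I'$, the $L$th moment of the likelihood ratio of the two Poisson processes is

$$\exp\int\{(1+\xi)^L-1-L\xi\}\,dI'\le\exp\Big(L^2\int\xi^2\,dI'\Big)\le e.$$

Hölder's inequality now gives $Q[F';I_1](E)\le e\,Q_{F',w'}(E)^{1-1/L}$. Finally, $z^{1-1/L}\le e(z+e^{-L})$ on $[0,1]$, as is seen by treating $z\ge e^{-L}$ and $z<e^{-L}$ separately. Combining these bounds with (7) proves the lemma. $\square$

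## B Proof of Lemma 2

We use two standard facts here and in Appendix C. Let $\mathbb P_N$ be the empirical law of $N$ i.i.d. records, and let $t\ge d$. Each statement holds with probability at least $1-e^{-t}$.

- For a fixed bounded $f$ (van der Vaart & Wellner, 1996, Theorem 2.14.1; Bousquet, 2002),
$$\sup_{\pi\in\Pi}|(\mathbb P_N-P)(\pi f)|\le C\big\{\|f\|_2\sqrt{t/N}+\|f\|_\infty t/N\big\}. \tag{8}$$
- For a fixed binary $f$ and all $\pi\in\Pi$ (Anthony & Shawe-Taylor, 1993),
$$P(\pi\ne f)\le2\mathbb P_N(\pi\ne f)+C\{d\log(N+1)+t\}/N. \tag{9}$$

The hypothesis on $n$ implies $\Lambda\ge1$ and $e^{-\Lambda}\le1/(n+1)\le\alpha$.

**(a)** A labeling of the anchors other than $i$ has one or two extensions in $H$. The larger of their $F$-values is its $F$-value in the deleted rule. Given $J$, its total weight therefore lies between $e^{-|J_i|}$ and $2e^{|J_i|}$ times its weight in that rule. The two conditional laws of $\widehat h_{-i}$ thus differ by a factor of at most $2e^{2|J_i|}$.

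The variable $J_i$ is independent of the other coordinates, with $\mathbb Ee^{2|J_i|}\le C$ and $\mathbb P(J_i=0)\ge e^{-1}$. So the marginal laws differ by at most a constant factor in each direction.

Next, anchor $i$ is sampled $T\sim\operatorname{Bin}(u,1/n)$ times. Let $Q_0$ be the output law of $\mathcal B$ when it samples only from the other labeled anchors. Redrawing the $T$ occurrences and applying group privacy bounds the conditional probability of $E$ by $e^TQ_0(E)+Te^T\delta$. Since $\mathbb Ee^{2T}\le C$, this gives one direction. The other follows from $\mathbb P(T=0)\ge1/2$.

**(b)** Every $F(h)$ changes by at most $\gamma$. Each weight and the normalizing sum change by a factor of at most $e^\gamma$.

**(c)** Given $J$, the expected noisy utility of $\widehat h$ is within $\log|H|\le\Lambda$ of the maximum. Removing the noise costs at most $\mathbb E\|J\|_1\le\Lambda$.

**(d)** Given the data and $\widehat h$, the input of $\mathcal B$ is i.i.d. from the anchor distribution and labeled by $\pi^\circ$. Hence $\mathbb E\,\mathbb P_n(\widehat\pi\ne\pi^\circ)\le\alpha$.

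Now condition instead on the sampled indices, the anchors at those indices, and the seed of $\mathcal B$. By Sauer's lemma, $\widehat\pi$ belongs to a fixed list of at most $(u+1)^d\le e^\Lambda$ functions. At least $n/2$ anchors remain, and they are i.i.d. Apply (9) to them with $t=2\Lambda$, for each function on the list. With probability at least $1-\alpha$,

$$P(\widehat\pi\ne\pi^\circ)\le4\mathbb P_n(\widehat\pi\ne\pi^\circ)+C\Lambda/n.$$

Take expectations and use $|V(\widehat\pi)-V(\pi^\circ)|\le P(\widehat\pi\ne\pi^\circ)$. $\square$

## C Proof of Theorem 1

Until the final sample count, constants $C$ do not depend on $C_1$. In the privacy arguments we condition on the seeds of $\mathcal L$. Since $r^2\le\alpha$, Lemma 2 applies to both mechanisms.

### C.1 Reduction to Two Privacy Properties

It suffices to prove the following for a fixed subsample.

- **(P1)** Replacing a training or anchor record gives output laws with $Q\preceq Q'$.
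- **(P2)** Replacing a scoring record gives $Q(E)\le e^\varepsilon Q'(E)+\delta$.

Property (P2) is preserved by averaging over subsamples. For a pool record, let $\rho$ be its probability of being selected. The probabilities of an event under the two datasets are

$$z=(1-\rho)x+\rho y,\qquad z'=(1-\rho)x+\rho y',$$

where $x$ is conditional on exclusion and $y,y'$ are conditional on inclusion.

By (P1), $y\le C(y'+\delta)$. Swapping the record with a uniformly chosen unselected record also gives $y\le C(x+\delta)$. Hence $y\le C(z'+\delta)$ and

$$z\le z'+\rho y\le(1+C\rho)z'+C\rho\delta.$$

A pool large enough that $C\rho\le\varepsilon$ gives $(\varepsilon,\delta)$-DP.

### C.2 Pure Differential Privacy

**Privacy.** A training record affects one term of (3), so it changes $v$ by at most one. An anchor does not affect $v$. Lemma 2(a,b) gives (P1). A scoring record changes $v$ by at most $Ck/(\alpha n_s)\le\varepsilon/2$, which gives (P2).

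**Accuracy.** By Hoeffding's inequality, at least $0.9k$ fits satisfy (1), except with probability $\alpha$. For these fits, (2) gives $P|b(\cdot;\eta_j)|\le2\alpha/\zeta$. Apply (8) to the scoring block with $t=\Lambda+\log k$. Except with further probability $\alpha$, all these fits satisfy $\sup_\Pi|v_j-\bar V|\le C_0\alpha$.

On this event, a policy with regret at most $C_0\alpha$ has $v\ge0.9k$. A policy with regret at least $8C_0\alpha$ has $v\le0.1k$. The probability that $\pi^\circ$ is of the second kind is at most $e^{\Lambda-0.8k}\le\alpha$. Regret is at most one, so Lemma 2(d) gives $\mathbb E\operatorname{Reg}(\widehat\pi)\le C\alpha$.

### C.3 Approximate Differential Privacy: Privacy

Primes denote quantities computed from the adjacent dataset.

**The noise weights are stable.** Replacing one training record changes at most one of the $20\ell$ pairs, so $\Delta'_{i,j}\le\Delta_{i,j-1}$ for $j\ge2$. Each term defining $s_i'$ with $j<\ell-1$ is therefore at most $e^{1/k}s_i$. The last term is at most $e^{-(\ell-1)/k}/r\le e^{1/k}$. By symmetry, $|\log(s_i'/s_i)|\le1/k$.

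We always have $1\le s_i\le1/r$. Replacing an anchor thus changes $\sum_ls_l^2$ by a relative amount of at most $1/(nr^2)\le k^{-2}$.

Let $i$ be the replaced anchor, or any anchor if a training record is replaced. In both cases,

$$w_i,w_i'\le k^{-2},\qquad |\log(w_l'/w_l)|\le4/k\quad(l\ne i). \tag{10}$$

Let $\|\cdot\|_0$ be the norm obtained from $w$ by deleting anchor $i$. Setting $g_i$ to zero shows that

$$\|U\|_w\le\|U\|_0\le(1+\sqrt{w_i})\|U\|_w.$$

The same argument applies to the primed data. With (10), any two of $\|\cdot\|_w$, $\|\cdot\|_{w'}$ and $\|\cdot\|_0$ agree within a factor $e^{3/k}$.

**Retained utilities are close.** If $a_j>0$, more than half of the $U_l$ lie within $2R$ of $U_j$. Two such majorities intersect, so

$$a_j,a_l>0\quad\Longrightarrow\quad\|U_j-U_l\|_w\le4R. \tag{11}$$

When $a,a'>0$, for any index $j_*$ we have

$$v-v'=\sum_j\Big\{\frac{a_j}{a}(U_j-U_{j_*})-\frac{a_j'}{a'}(U_j'-U_{j_*})\Big\}. \tag{12}$$

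**Proof of (P1).** Here $U_j=U_j'$ except possibly at one index $j_0$. The function $\varphi$ is Lipschitz and vanishes beyond $2$. The norm comparison therefore gives $|a_j-a_j'|\le C/k$ for $j\ne j_0$, and so $\sum_j|a_j-a_j'|\le C$. Both $p$ and $1-p$ change by at most a constant factor.

Lemma 2(a) compares the two fallback releases $\operatorname{Rel}(0,0)$. If $a<k/2$, the main branch has probability at most $e^{-k/4}\le\delta$, and (P1) follows.

Suppose $a\ge k/2$. Then $a'\ge k/4$, and some $j_*\ne j_0$ has $a_{j_*}\ge1/4$ and hence $a'_{j_*}>0$. By (11), every difference with a nonzero coefficient in (12) has $\|\cdot\|_0$-norm at most $CR$. The coefficients change by $C/k$ in total, and those at $j_0$ are at most $4/k$. Thus

$$\|v-v'\|_0\le CR/k.$$

Since $\Lambda\le n$, the choice (4) makes this at most the $\sigma$ of Lemma 1. It also gives $4/k\le1/(8L\sqrt\Lambda)$.

So $v'-v$ is uniformly within $\sigma$ of a linear function of the labels off anchor $i$, with coefficients satisfying $\sum_{l\ne i}g_l^2/w_l\le\sigma^2$. Maximizing over policies with a given labeling preserves this property. Lemma 1 and post-processing give $\operatorname{Rel}_{-i}(v,w)\preceq\operatorname{Rel}_{-i}(v',w')$. Applying Lemma 2(a) on each side proves (P1).

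**Proof of (P2).** Here the fits, anchors and weights are unchanged. Each $U_j$ moves uniformly by at most

$$\gamma=\frac{C\Lambda}{\alpha n_s}\le\frac{C\varepsilon}{C_1^2k^2}.$$

The definition of the norm and Cauchy–Schwarz give $\|U\|_w\le\sup|U|\le(1+\sqrt\Lambda)\|U\|_w$. Hence $|a_j-a_j'|\le4\gamma/R$ and $|a-a'|\le\varepsilon/2$. Both branch probabilities change by a factor of at most $e^{\varepsilon/2}$, and the fallback law is unchanged.

If $a<k/2$, the main branch again has probability at most $\delta$. Otherwise choose $j_*$ with $a_{j_*}\ge1/2$, so that $a'_{j_*}>0$. Equations (11) and (12) give $\|v-v'\|_w\le C\gamma$. Therefore $\sup|v-v'|\le C\sqrt\Lambda\,\gamma\le\varepsilon/4$, and Lemma 2(b) proves (P2).

### C.4 Approximate Differential Privacy: Accuracy

We show that, with high probability, the filter retains every $U_j$ and each $v_j$ is accurate.

**Score inequalities.** Each term of (2) is an outcome error multiplied by a $\zeta^{-2}$-Lipschitz function of $e$ that vanishes at $e^\star$. Also $\max\{r_\mu,r_e\}=\alpha/r$. Pointwise, we obtain

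$$
\begin{aligned}
|b(\eta)|&\le C\alpha|\eta-\eta^\star|^2,\\
|b(\eta)-b(\eta')|&\le C\alpha\,|\eta-\eta'|\,\max\{|\eta-\eta^\star|,|\eta'-\eta^\star|\},\\
|\Gamma(\eta)-\Gamma(\eta')|&\le C(\alpha/r)\,|\eta-\eta'|.
\end{aligned} \tag{13}
$$

**An error envelope.** For a single fit $\widehat\eta$, define the deterministic function $t\ge0$ by

$$t(x)^2=100\,\mathbb E\big[|\widehat\eta-\eta^\star|(x)^2\,\mathbf 1\{(1)\text{ holds}\}\big].$$

Then $Pt^2\le300$ and $t\le10/r$. Markov's inequality and (1) give $\mathbb P\{|\widehat\eta-\eta^\star|(x)>t(x)\}\le1/50$. Two independent fits therefore disagree at $x$ by more than $2t(x)$ with probability at most $1/25$.

**A disagreement envelope.** Scale the three coordinates of $\widehat\eta(x)$ by $1/r_\mu,1/r_\mu,1/r_e$. For each coordinate, fix a population median and take the smallest closed interval centered there with probability at least $3/4$. Let $q(x)$ be the largest of the three radii.

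In a coordinate attaining $q(x)$, one fit is at least $q(x)$ from the median with probability at least $1/4$. An independent fit is weakly on the other side with probability at least $1/2$. So a pair disagrees by at least $q(x)$ with probability at least $1/8$.

**The good event.** Fix $x$. By Hoeffding's inequality, each of the following fails with probability at most $(n+1)^{-4}$ when $C_1$ is large:

- for a given $j$, the median fit $\eta_j(x)$ is within $q(x)$ of the population medians and within $t(x)$ of $\eta^\star(x)$;
- at least $2\ell$ of the $20\ell$ pairs disagree by at least $q(x)$;
- at most $\ell$ pairs disagree by more than $2t(x)$.

The anchors are independent of the fits, and $k^2\le n$. Thus, except with probability $C\alpha$, for all $i,j,l$,

$$|\eta_j-\eta_l|(X_i)\le2s_i,\qquad |\eta_j-\eta^\star|(X_i)\le t(X_i),\qquad s_i\le\max\{1,2t(X_i)\}. \tag{14}$$

Chernoff's bound gives $\sum_it(X_i)^2\le600n$, except with probability $e^{-nr^2}\le\alpha$. Moreover,

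$$\mathbb E\,P\big[|\eta_j-\eta^\star|^2\mathbf 1\{|\eta_j-\eta^\star|>t\}\big]\le r^{-2}(n+1)^{-4}\le(n+1)^{-3}.$$

By Markov's inequality and a union bound, except with probability $\alpha$,

$$P|\eta_j-\eta^\star|^2\le301\quad\text{for all }j. \tag{15}$$

**Distances between utilities.** Write $b_j,\Gamma_j$ for the bias and score at $\eta_j$. Let $\mathbb P_n$ and $\mathbb P_s$ be the anchor and scoring averages. With $g_i=\Lambda(b_j-b_l)(X_i)/(\alpha n)$,

$$(U_j-U_l)(\pi)=\langle g,h_\pi\rangle+\frac\Lambda\alpha(P-\mathbb P_n)\{\pi(b_j-b_l)\}+\frac\Lambda\alpha(\mathbb P_s-P)\{\pi(\Gamma_j-\Gamma_l)\}. \tag{16}$$

On the good event, (13) and (14) give $|g_i|\le C\Lambda s_it(X_i)/n$. Since $\sum_is_i^2\le Cn$, we also have $w_i\ge c\Lambda s_i^2/n$. Therefore

$$\sum_i\frac{g_i^2}{w_i}\le\frac{C\Lambda}{n}\sum_it(X_i)^2\le C\Lambda.$$

This step uses double robustness. The bias difference is a product of an observable disagreement and an unobservable error, and the weights cancel the first factor.

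By (13), (15) and Jensen's inequality,

$$\|b_j-b_l\|_2\le\|\Gamma_j-\Gamma_l\|_2\le C\alpha/r.$$

Condition on the fits and apply (8), with tail parameter $2\Lambda$, to all $k^2\le e^\Lambda$ pairs. Recall that $n_s\ge n$. Except with probability $C\alpha$, the last two terms of (16) are uniformly at most

$$\frac{C\Lambda}{\alpha}\Big(\frac\alpha r\sqrt{\frac\Lambda n}+\frac\Lambda n\Big)\le C\Big(\frac\Lambda k+\frac\Lambda{k^2}\Big)\le C\sqrt\Lambda.$$

None of these constants depends on $C_0$. For large $C_0$, all pairs therefore satisfy $\|U_j-U_l\|_w\le R$. Then $a=k$ and $p\ge1-e^{-k/4}\ge1-\alpha$.

**Regret.** Equations (13) and (15) give $P|b_j|\le C\alpha$. Since $n_s\ge\Lambda/\alpha^2$, another application of (8) gives $\sup_\Pi|v_j-\bar V|\le C\alpha$ for all $j$, except with probability $\alpha$. Hence $(\alpha/\Lambda)v$ is uniformly within $C\alpha$ of $\bar V$.

By Lemma 2(c), the expected regret of $\pi^\circ$ on the main branch is at most $2\alpha+C\alpha$. The exceptional events have total probability at most $C\alpha$. Lemma 2(d) now gives $\mathbb E\operatorname{Reg}(\widehat\pi)\le C\alpha$.

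### C.5 Sample Count

The total is $N=n_s+O(n_0/\varepsilon)$. Under pure DP,

$$n=\widetilde O(u+d/\alpha),\qquad n_0=n+O(md\log n).$$

Under approximate DP,

$$n=\widetilde O(u+d^2/r^2),\qquad n_0=n+m(kk_1+40\ell)=n+O\big(m\sqrt d\,L\log^{9/2}n\big).$$

These are the bounds in Theorem 1. $\square$

## D Proof of Theorem 2

### D.1 The Distributions and the Learner

Label $d$ points shattered by $\Pi$ as $1,\dots,d$. In this appendix, put

$$a=\sqrt{40K}\,r_e,\qquad b=\sqrt{40K}\,r_\mu,\qquad q=6/m\le1/2.$$

Take $c_K$ small enough that $a,b\le1/4$. A distribution is specified by an integer $n_c$, signs $\theta\in\{\pm1\}^d$, sign tables $S_w\in\{\pm1\}^{n_c}$ for $w\le d$, and probabilities $p\in[0,1]^d$. It generates two kinds of records.

**Ordinary records** have probability $1-q$. Here $W$ is uniform on $\{1,\dots,d\}$. Independently, $O=(j,z)$ is uniform on $\{1,\dots,n_c\}\times\{\pm1\}$. With $s=zS_W(j)$,

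$$e^\star=\frac{1+as}{2},\qquad\mu_0^\star=\frac12,\qquad\mu_1^\star=\frac12+b\theta_W(a-s).$$

**Informative records** have probability $q$. Here $W=1$ and $O$ is a list. Independently for each $w$, the list contains $(w,\theta_w,S_w)$ with probability $p_w$. All three nuisances equal $1/2$ on these records.

Outcomes are Bernoulli in both cases. Overlap holds, and the union over $n_c$ of the possible values of $O$ is countable.

The learner $\mathcal L$ reads the first informative record in its sample. On ordinary covariates whose $w$ is listed there, it predicts by the formulas above. It predicts $1/2$ everywhere else, and everywhere if it finds no informative record. This single learner serves for all $n_c$.

An informative record occurs with probability at least $1-e^{-6}>0.99$. Suppose at most $d/(80K)$ coordinates have $p_w<1$. The squared errors are then at most $(5b/4)^2/(80K)\le r_\mu^2$ and $(a/2)^2/(80K)\le r_e^2$. Every such distribution thus belongs to $\mathcal P(\mathcal L)$.

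For an output $\widehat\pi$, set $\widehat\theta_w=2\widehat\pi(w)-1$ and let $\operatorname{err}$ be the fraction of coordinates with $\widehat\theta_w\ne\theta_w$. The average effect among ordinary records at $w$ is $ab\theta_w$. Because the points are shattered, $\operatorname{Reg}(\widehat\pi)=(1-q)ab\operatorname{err}$. On the distributions just described, the regret guarantee therefore implies

$$\mathbb E\operatorname{err}\le1/20. \tag{17}$$

### D.2 Ordinary Records Hide the Effects

Draw $\theta$ and the tables independently and uniformly, and take $n_c\ge10N^2e^d$. Except with probability $e^{-d}/10$, no two ordinary records share the index $j$. Given such covariates, their signs $s$ are independent and uniform. Moreover,

$$\mathbb E_s e^\star=\tfrac12,\qquad \mathbb E_s\big[e^\star(\mu_1^\star-\tfrac12)\big]=\tfrac12b\theta_W\,\mathbb E_s[(1+as)(a-s)]=0.$$

Their pairs $(A,Y)$ are thus independent and uniform on $\{0,1\}^2$, whatever $\theta$ is.

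Two facts follow on this no-repeat event. The ordinary records are independent of $\theta$. If $p_w=0$, the whole dataset is independent of $\theta_w$, by the same calculation with only $S_w$ averaged out.

### D.3 Approximate Differential Privacy

Let $d'=\lceil d/(80K)\rceil$, and let $T$ be a uniformly random set of $d'$ coordinates. Put $p_w=1$ off $T$. On $T$, put $p_w=\sin^2t_w$, with the $t_w$ independent and uniform on $[0,t_*]$, where $t_*=\arcsin1<1.6$.

Let $G_w$ be the expectation of $\widehat\theta_w\theta_w$ given all parameters, and choose $w$ uniformly from $T$.

If $t_w$ is set to $t_*$, only the $d'-1<d/(80K)$ coordinates in $T\setminus\{w\}$ can have $p<1$. So (17) applies, and $w$ is uniform among the remaining coordinates, of which there are at least $d/2$. Hence $\mathbb EG_w\ge0.8$. If $t_w$ is set to $0$, Appendix D.2 gives $\mathbb EG_w\le0.1$. Integrating in $t_w$ yields

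$$\mathbb E\sum_{w\in T}\frac{\partial G_w}{\partial t_w}\ge\frac{0.7d'}{t_*}\ge0.4d'. \tag{18}$$

Let $B_{iw}$ indicate that record $i$ lists $w$. The score of that record for $t_w$ is

$$\psi_{iw}=\mathbf 1\{i\text{ is informative}\}\,\frac{2(B_{iw}-p_w)}{\sqrt{p_w(1-p_w)}}.$$

Given the parameters and that record $i$ is informative, these scores are independent across $w\in T$, with mean zero and variance four. Differentiating the likelihood shows that the left side of (18) equals $\sum_{i=1}^N\mathbb E\Phi_i$, where

$$\Phi_i=\sum_{w\in T}\widehat\theta_w\theta_w\psi_{iw}.$$

Define $\Phi_i'$ with the same scores, but run the mechanism after replacing record $i$ by an independent copy. Independence gives $\mathbb E\Phi_i'=0$ and $\mathbb E|\Phi_i'|\le2q\sqrt{d'}$.

Both variables are bounded in absolute value by $\sum_{w\in T}|\psi_{iw}|$, whose mean is at most $2qd'$. Condition on the parameters and both datasets, and apply DP to the positive and negative parts. This gives

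$$\mathbb E\Phi_i\le(e^\varepsilon-1)\,2q\sqrt{d'}+4\delta qd'\le8q\varepsilon\sqrt{d'},$$

where the last step uses $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt d$. Comparison with (18) gives

$$N\ge\frac{m\sqrt{d'}}{120\,\varepsilon}\ge c_K\frac{m\sqrt d}{\varepsilon}.$$

### D.4 Pure Differential Privacy

For $d<20$, the claim follows from Appendix D.3 after decreasing $c_K$. Let $d\ge20$ and set every $p_w=1$. By (17) and Markov's inequality, with probability at least $0.7$ we have $\operatorname{err}\le1/4$ and at most $10Nq$ informative records.

Replace every informative record by one fixed record. By Appendix D.2 and Hoeffding's inequality, the mechanism then achieves $\operatorname{err}\le1/4$ with probability at most $e^{-d/8}+e^{-d}/10\le2e^{-d/8}$. Group privacy gives

$$0.7\le2\exp(10\varepsilon Nq-d/8).$$

For $d\ge20$ this implies $10\varepsilon Nq\ge d/16$, and hence $N\ge md/(960\,\varepsilon)$. $\square$
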